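# SHORT CONVERGENCE PROOFS FOR STABILIZED SQP COMBINED WITH THE AUGMENTED LAGRANGIAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For problems with equality and inequality constraints, Izmailov, Solodov and Uskov combined stabilized SQP (sSQP) with a safeguarded augmented Lagrangian method, and proved a global convergence theorem and a rate of convergence theorem. We give short proofs of both, under the original assumptions. For continuously differentiable data, one inequality for the complementarity residual shows that every primal-dual accumulation point solves the Karush–Kuhn–Tucker system, which is more than the original theorem asserts. The superlinear rate is obtained, as originally, for a sequence converging to a solution that satisfies the second-order sufficient condition, assuming second derivatives continuous at the solution, wide enough multiplier safeguards, and a localization condition on the steps. The proof uses neither the local theory of sSQP nor an abstract Newtonian framework. In particular, solvability of the subproblems follows by minimizing over a ball.

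**Key words:** stabilized sequential quadratic programming; augmented Lagrangian; degenerate constraints; global convergence; superlinear convergence.
**AMS subject classifications:** 65K05, 90C30, 90C55.

# 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. No constraint qualification is imposed. Put $G=(h,g)$ and $K=\{0\}\times\mathbb R^m_-$, so that the constraints read $G(x)\in K$. We write $y=(\lambda,\mu)\in\mathbb R^l\times\mathbb R^m$ for dual variables, $z=(x,y)$ for primal-dual pairs, and $L(z)=f(x)+\langle y,G(x)\rangle$ for the Lagrangian. The symbols $\nabla$ and $\nabla^2$ denote derivatives with respect to $x$, norms are Euclidean, and min and max act componentwise. The Karush–Kuhn–Tucker (KKT) system of (1.1) is the equation $\rho(z)=0$, where

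$$\rho(z)=\|\nabla L(z)\|+\psi(z),\qquad \psi(z)=\|(h(x),\,\min\{\mu,-g(x)\})\|.$$

Given $(x,y)$, a symmetric matrix $H$ and $\sigma>0$, the subproblem of stabilized SQP (sSQP) is the following quadratic program in the primal-dual step $s=(\xi,v)$:

$$\begin{array}{ll}\text{minimize}&\langle f'(x),\xi\rangle+\frac12\langle H\xi,\xi\rangle+\frac\sigma2\|y+v\|^2\\[2pt] \text{subject to}&G(x)+G'(x)\xi-\sigma v\in K.\end{array} \tag{1.2}$$

The method is due to Wright [13]. Fernández and Solodov [2], using the framework of Fischer [4], proved that second-order sufficiency is enough for its local superlinear convergence. Hang and Sarabi [6] have recently extended this theory to composite problems.

The augmented Lagrangian (Aug-L) method works with the function

$$L_\sigma(x,y)=f(x)+\frac\sigma2\|Y_\sigma(x,y)\|^2,\qquad Y_\sigma(x,y)=\Big(\lambda+\frac{h(x)}\sigma,\ \max\Big\{0,\mu+\frac{g(x)}\sigma\Big\}\Big),$$

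and uses $Y_\sigma$ as its multiplier update. Differentiation gives

$$\nabla L_\sigma(x,y)=\nabla L(x,Y_\sigma(x,y)). \tag{1.3}$$

Izmailov, Solodov and Uskov [9] joined the two methods in one algorithm. Their global result [9, Theorem 2.1] says, among other things, that a primal-dual accumulation point either solves the KKT system, or is approached only by Aug-L iterations and is stationary for an infeasibility measure. Their rate result [9, Theorem 2.2] is derived from [2], [4] and an error bound.

Here we prove both theorems more simply. In the global one we go straight to the KKT system, so that no alternative has to be analyzed. For the pure safeguarded Aug-L method this stronger conclusion is known; see Kanzow and Krüger [10, Theorem 3.4]. In the rate theorem, a bound on the step is already among the hypotheses. Besides the error bound, one therefore needs only the *existence* of a stationary point of (1.2), and this has a short direct proof. Section 2 contains the proofs, including that of the error bound, and Section 3 compares them with earlier ones.

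We end this section with some notation and standard facts. For $w=(a,b)\in\mathbb R^l\times\mathbb R^m$, the inclusion $y\in N(w)$ means that $a=0$ and $\min\{\mu,-b\}=0$. Thus $N(w)$ is the normal cone to $K$ at $w$. As $\min\{\mu,\cdot\}$ is nonexpansive,

$$y\in N(w)\quad\Longrightarrow\quad\psi(x,y)\le\|G(x)-w\|. \tag{1.4}$$

This inequality will serve for both kinds of iteration.

Let $\mathcal M(\bar x)=\{y\mid\rho(\bar x,y)=0\}$. A point $\bar x$ is stationary if this set is nonempty. The second-order sufficient condition (SOSC) at $\bar z=(\bar x,\bar y)$, where $\bar y\in\mathcal M(\bar x)$, is

$$\langle\nabla^2L(\bar z)\xi,\xi\rangle>0\quad\forall\,\xi\in C(\bar x)\setminus\{0\}, \tag{1.5}$$

with the critical cone

$$C(\bar x)=\{\xi\mid\langle f'(\bar x),\xi\rangle=0,\ h'(\bar x)\xi=0,\ \langle g_i'(\bar x),\xi\rangle\le0\text{ whenever }g_i(\bar x)=0\}.$$

Beyond calculus, we use three textbook facts.

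- **(F1)** A local minimizer of a smooth function under affine constraints is a stationary point [11, Chapter 12].
- **(F2)** For twice continuously differentiable data, a stationary point satisfying the SOSC is a strict local minimizer [11, Chapter 12]. We need this only for a quadratic program.
- **(F3)** (Hoffman's lemma [7].) For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a fixed multiple of the violation of the system at that point.

# 2 The algorithm and the proofs of its convergence properties

The following is Algorithm 2.1 of [9], with the updates common to both kinds of iteration collected in the last step. The safeguarded multiplier, written $(\bar\lambda^k,\bar\mu^k)$ in [9], is denoted by $u^k$.

**Algorithm 2.1** The parameters are $r_0,\varepsilon_0,\sigma_0,\gamma>0$, $\ q,\theta,\tau,\varepsilon,\kappa,\delta\in(0,1)$, and a bounded box $B=[\lambda_{\min},\lambda_{\max}]\times[0,\mu_{\max}]$ with $\lambda_{\min}<\lambda_{\max}$ and $\mu_{\max}\ge0$. Take any $z^0=(x^0,y^0)$ and $u^0\in B$. Iteration $k=0,1,\ldots$ starts from $\hat x=x^k$ and runs as follows.

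1. Find a stationary point $(\xi,v)$, if there is one, of (1.2) with $(x,y)=(\hat x,u^k)$, $\sigma=\sigma_k$ and $H=\nabla^2L(\hat x,u^k)$. If it satisfies
$$u^k+v\in B,\qquad\rho(\hat x+\xi,u^k+v)\le r_k, \tag{2.1}$$
put $z^{k+1}=(\hat x+\xi,u^k+v)$ and $\varepsilon_{k+1}=\varepsilon_k$, and go to Step 4 (*sSQP iteration*).

2. Let $p=\nabla L_{\sigma_k}(\hat x,u^k)$. Unless Step 1 produced a stationary point with $\langle p,\xi\rangle\le-\gamma\|\xi\|^2$, change $H$ to a symmetric matrix for which (1.2) has such a stationary point, and compute one. Replace $\hat x$ by $\hat x+\alpha\xi$, where $\alpha$ is the largest of $1,\tau,\tau^2,\ldots$ such that
$$L_{\sigma_k}(\hat x+\alpha\xi,u^k)\le L_{\sigma_k}(\hat x,u^k)+\varepsilon\alpha\langle p,\xi\rangle.$$
If now $\|\nabla L_{\sigma_k}(\hat x,u^k)\|>\varepsilon_k$, return to Step 1.

3. Put $x^{k+1}=\hat x$, $\ y^{k+1}=Y_{\sigma_k}(\hat x,u^k)$ and $\varepsilon_{k+1}=\theta\varepsilon_k$ (*Aug-L iteration*).

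4. Take $u^{k+1}=y^{k+1}$ if $y^{k+1}\in B$, and any $u^{k+1}\in B$ otherwise. If $\rho(z^{k+1})\le r_k$, call the iteration *successful* and put
$$\sigma_{k+1}=\rho(z^{k+1}),\qquad r_{k+1}=qr_k. \tag{2.2}$$
If not, put
$$\sigma_{k+1}=\begin{cases}\sigma_k&\text{if }\psi(z^{k+1})\le\delta\psi(z^k),\\ \kappa\sigma_k&\text{otherwise,}\end{cases}\qquad r_{k+1}=r_k. \tag{2.3}$$

As in [9], both theorems concern an infinite sequence $\{z^k\}$ generated by the algorithm, so only the exit test of Step 2 will matter. By (2.1), every sSQP iteration is successful.

Stationarity of (1.2) with respect to $v$ says that the multiplier of its constraint is $y+v$. Hence the stationary points of (1.2) are the solutions of

$$\nabla L(x,y)+H\xi+G'(x)^{\mathrm T}v=0,\qquad y+v\in N\big(G(x)+G'(x)\xi-\sigma v\big). \tag{2.4}$$

(The value $\sigma_k=0$ can arise only when $z^k$ solves the KKT system exactly. If the run is continued from there, we take (2.4) as the definition of a stationary point.)

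Two lemmas are needed for the rate of convergence; the global theorem uses neither. Their setting is the following.

**(A)** *The mappings $f$, $h$, $g$ are twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. Moreover, $\bar y=(\bar\lambda,\bar\mu)\in\mathcal M(\bar x)$, and the SOSC (1.5) holds at $\bar z=(\bar x,\bar y)$.*

Under (A), we write $\bar H=\nabla^2L(\bar z)$ and $Z=\{\bar x\}\times\mathcal M(\bar x)$. We start with solvability of the subproblems.

**Lemma 2.1** *Assume* (A).

*Then, for every $z=(x,y)$ close enough to $\bar z$, problem (1.2) with $H=\nabla^2L(z)$ and $\sigma=\rho(z)$ has a stationary point.*

**Proof.** Consider the quadratic program

$$\text{minimize }\langle f'(\bar x),\xi\rangle+\tfrac12\langle\bar H\xi,\xi\rangle\quad\text{subject to }G(\bar x)+G'(\bar x)\xi\in K. \tag{2.5}$$

The point $\xi=0$ is stationary in (2.5), with multiplier $\bar y$, Hessian of the Lagrangian $\bar H$, and critical cone $C(\bar x)$. By (F2), there is $\Delta>0$ such that $0$ is the only feasible point of (2.5) with $\|\xi\|\le\Delta$ and a nonpositive objective value.

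If $\rho(z)=0$, then $s=0$ solves (2.4). It is thus enough to take any sequence $z^k\to\bar z$ with $\sigma_k=\rho(z^k)>0$, and to prove the assertion at $z^k$ for large $k$.

Add the constraint $\|\xi\|\le\Delta$ to problem (1.2) at $z^k$. The point

$$\xi=0,\qquad v=\frac1{\sigma_k}\big(h(x^k),\,\max\{0,g(x^k)\}\big)$$

is feasible, and $\|v\|\le\psi(z^k)/\sigma_k\le1$. Since $\xi$ is confined to a ball and the objective is coercive in $v$, there is a minimizer $(\xi^k,v^k)$, and

$$\langle f'(x^k),\xi^k\rangle+\frac12\langle\nabla^2L(z^k)\xi^k,\xi^k\rangle+\frac{\sigma_k}2\|y^k+v^k\|^2\le\frac{\sigma_k}2(\|y^k\|+1)^2\to0. \tag{2.6}$$

The first two terms are bounded. Hence so is $\sigma_k\|y^k+v^k\|^2$, and since $\sigma_k\to0$, we get $\sigma_kv^k\to0$. Every accumulation point of $\{\xi^k\}$ is therefore feasible in (2.5), and by (2.6) its objective value is nonpositive. Thus $\xi^k\to0$.

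For large $k$ the added constraint is then inactive. So $(\xi^k,v^k)$ is a local minimizer of (1.2), and it is stationary by (F1). ∎

The second lemma is the known error bound of [5, Lemma 2] and [4, Theorem 2]. To keep the paper self-contained, we prove it by the usual normalization argument; cf. [8, Section 1.3.3].

**Lemma 2.2** *Assume* (A).

*Then $\operatorname{dist}(z,Z)=O(\rho(z))$ as $z\to\bar z$.*

**Proof.** Otherwise there are $z^k\to\bar z$, $z^k\notin Z$, with $\rho_k:=\rho(z^k)=o(\operatorname{dist}(z^k,Z))$. Passing to a subsequence, assume that $I=\{i\mid\mu_i^k\ge-g_i(x^k)\}$ does not depend on $k$. By the definition of $\rho$,

$$\begin{gathered}\|h(x^k)\|\le\rho_k,\qquad g_i(x^k)\le\rho_k\ \text{ and }\ \mu_i^k\ge-\rho_k\ \text{ for all }i,\\ |g_i(x^k)|\le\rho_k\ \text{ for }i\in I,\qquad|\mu_i^k|\le\rho_k\ \text{ for }i\notin I.\end{gathered} \tag{2.7}$$

In the limit, $g_i(\bar x)=0$ for $i\in I$, and $\bar\mu_i=0$ for $i\notin I$. With $t_k=\|x^k-\bar x\|$, we also have

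$$\nabla L(z^k)-\nabla L(\bar x,y^k)=\bar H(x^k-\bar x)+o(t_k). \tag{2.8}$$

The linear system in $y$ given by $\nabla L(\bar x,y)=0$, $\mu\ge0$, $\mu_i=0$ $(i\notin I)$ is solved by $\bar y$, and all its solutions lie in $\mathcal M(\bar x)$. By (2.7) and (2.8), $y^k$ violates it by $O(\rho_k+t_k)$. So (F3) gives $\operatorname{dist}(z^k,Z)=O(\rho_k+t_k)$. It follows that $t_k>0$ for large $k$, and $\rho_k=o(t_k)$.

We may assume that $(x^k-\bar x)/t_k\to\xi$, where $\|\xi\|=1$. Dividing the bounds on $h$ and $g$ in (2.7) by $t_k$, we obtain $h'(\bar x)\xi=0$, and $\langle g_i'(\bar x),\xi\rangle\le0$ whenever $g_i(\bar x)=0$, with equality for $i\in I$. Consequently, for every $y$,

$$\langle\nabla L(\bar x,y),\xi\rangle=\langle f'(\bar x),\xi\rangle+\sum_{i\notin I}\mu_i\langle g_i'(\bar x),\xi\rangle.$$

For $y=\bar y$ this yields $\langle f'(\bar x),\xi\rangle=0$, so $\xi\in C(\bar x)$. For $y=y^k$ it then yields $\langle\nabla L(\bar x,y^k),\xi\rangle=O(\rho_k)$. Since also $\|\nabla L(z^k)\|\le\rho_k$, taking the inner product of (2.8) with $\xi/t_k$ gives $\langle\bar H\xi,\xi\rangle=0$ in the limit. This contradicts (1.5). ∎

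We now turn to global convergence.

**Theorem 2.1** *Let $f$, $h$ and $g$ be continuously differentiable on $\mathbb R^n$, and let $\{z^k\}$ be generated by Algorithm 2.1.*

*Then every accumulation point $\bar z=(\bar x,\bar\lambda,\bar\mu)$ of $\{z^k\}$ satisfies $\rho(\bar z)=0$. That is, $\bar x$ is stationary in (1.1) and $(\bar\lambda,\bar\mu)\in\mathcal M(\bar x)$.*

**Proof.** The rules of Step 4 imply that

$$\sigma_k\to0\quad\text{or}\quad\psi(z^k)\to0. \tag{2.9}$$

Indeed, if infinitely many iterations are successful, then $r_k\to0$. Hence $\sigma_k\to0$, because $\sigma_{k+1}\le r_k$ on successful iterations and $\sigma_{k+1}\le\sigma_k$ on the others. If only finitely many are successful, then (2.3) applies from some index on. Either its second case occurs infinitely often and $\sigma_k\to0$, or $\psi(z^k)$ eventually decreases geometrically.

Let $z^{k+1}\to\bar z$ along an infinite index set $J$. We may assume that the iterations $k\in J$ are all of one kind. If they are sSQP iterations, then $\rho(z^{k+1})\le r_k\to0$ along $J$.

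If they are Aug-L iterations, then $\varepsilon_k\to0$, and for $k\in J$,

$$y^{k+1}\in N\big(G(x^{k+1})-\sigma_k(y^{k+1}-u^k)\big). \tag{2.10}$$

To see this, write $u^k+G(x^{k+1})/\sigma_k=(a,b)$. Then $y^{k+1}=(a,\max\{0,b\})$, and the argument of $N$ is $(0,\sigma_k\min\{0,b\})$. Now (1.3) with the exit test of Step 2, and (1.4) with (2.10), give

$$\|\nabla L(z^{k+1})\|\le\varepsilon_k,\qquad\psi(z^{k+1})\le\sigma_k\|y^{k+1}-u^k\|. \tag{2.11}$$

The last norm is bounded on $J$, since $y^{k+1}$ converges there and $u^k\in B$. So $\rho(z^{k+1})\to0$ along $J$ under either alternative in (2.9).

In both cases, $\rho(\bar z)=0$ by continuity. ∎

This contains all of [9, Theorem 2.1]. That theorem first asserts the relations

$$\nabla L(\bar z)=0,\qquad\bar\mu\ge0,\qquad h'(\bar x)^{\mathrm T}h(\bar x)+g'(\bar x)^{\mathrm T}\max\{0,g(\bar x)\}=0, \tag{2.12}$$

which hold at any solution of the KKT system. It further asserts that $\bar z$ solves the KKT system if it is the limit of a subsequence produced by sSQP iterations, or if $\inf_k\sigma_k>0$. We have shown that neither condition is needed. The primal sequence alone may still accumulate at an infeasible point, but then $\|y^k\|\to\infty$ along the corresponding subsequence.

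The next statement is [9, Theorem 2.2]. Let $s^k=(\xi^k,v^k)$ denote the stationary point found on the first pass through Step 1 in iteration $k$, when there is one. Its existence is not assumed.

**Theorem 2.2** *Assume* (A)*, with $\lambda_{\min}<\bar\lambda<\lambda_{\max}$ and $\bar\mu<\mu_{\max}$. Let $\{z^k\}$ be generated by Algorithm 2.1 and converge to $\bar z$. Suppose there is $c>0$ such that*

$$\|s^k\|\le c\operatorname{dist}((x^k,u^k),Z) \tag{2.13}$$

*whenever $k$ is large enough, $(x^k,u^k)$ is close enough to $\bar z$, and $s^k$ is defined.*

*Then all but finitely many iterations are sSQP iterations, and $\|z^{k+1}-\bar z\|=o(\|z^k-\bar z\|)$.*

**Proof.** The box $B$ contains every $y$ near $\bar y$ with $\mu\ge0$. As $\mu^k\ge0$ for $k\ge1$, we have $u^k=y^k$ for large $k$.

Let $S$ be the set of $k$ such that iteration $k-1$ is successful. This set is infinite: otherwise $r_k$ would eventually be a positive constant, and $\rho(z^k)\to0$ would force another success. By (2.2),

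$$\sigma_k=\rho(z^k)\le r_k/q\quad\text{for }k\in S. \tag{2.14}$$

Let $k\to\infty$ in $S$, so that $\sigma_k\to0$. By Lemma 2.1, $s^k$ is defined for large $k$. By (2.13) and Lemma 2.2, $\|s^k\|=O(\sigma_k)$.

The mapping $z\mapsto(\nabla L(z),G(x))$ is differentiable near $\bar z$, with derivative continuous at $\bar z$. By the mean-value inequality, its linearization at $z^k$ has error $o(\|s^k\|)$ at $z^k+s^k$. Hence the equation in (2.4) gives $\nabla L(z^k+s^k)=o(\|s^k\|)$, while the inclusion in (2.4) and (1.4) give

$$\psi(z^k+s^k)\le\|G(x^k+\xi^k)-G(x^k)-G'(x^k)\xi^k+\sigma_kv^k\|=o(\|s^k\|).$$

Therefore

$$\rho(z^k+s^k)=o(\sigma_k). \tag{2.15}$$

By (2.14), this residual is at most $r_k$ for large $k\in S$. Also $y^k+v^k\in B$ for such $k$, because this vector tends to $\bar y$ and its $\mu$-part is nonnegative by (2.4). So (2.1) holds, iteration $k$ is an sSQP iteration, and $k+1\in S$. By induction, every large $k$ belongs to $S$ and is an sSQP iteration with $z^{k+1}=z^k+s^k$.

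Now (2.15) reads $\sigma_{k+1}=o(\sigma_k)$. In particular, $\sigma_{k+1}\le\sigma_k/2$ for large $k$, and so

$$\|z^{k+1}-\bar z\|\le\sum_{i>k}\|s^i\|=O\Big(\sum_{i>k}\sigma_i\Big)=O(\sigma_{k+1})=o(\rho(z^k))=o(\|z^k-\bar z\|).$$

The last step holds because $\rho$ is Lipschitz continuous near $\bar z$ and $\rho(\bar z)=0$. ∎

The localization condition (2.13) is hypothesis (2.25) of [9], where its role in excluding distant stationary points is discussed. It is shown in [2] that near $\bar z$, with $\mu\ge0$ and $\sigma=\rho(z)$, a stationary point obeying such a bound is always available. We do not reprove that fact, which is neither part of the theorem nor used in our proof.

# 3 On the relations with earlier proofs

The bookkeeping for $r_k$, $\varepsilon_k$ and $\sigma_k$ in Theorem 2.1 comes from [9]. The difference lies in the case $\sigma_k\to0$. There, [9] rescales the gradient of the augmented Lagrangian and passes to the limit to obtain the last relation in (2.12), and it keeps track separately of the cases in which the KKT system holds. The second inequality in (2.11) replaces all of this.

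The closest result with our conclusion is [10, Theorem 3.4], for a pure safeguarded Aug-L method with a monotone penalty parameter and a possibly nonsmooth objective. Its proof checks feasibility and complementarity separately, each for bounded and for unbounded penalty parameters. Inequality (1.4) handles feasibility and complementarity together. The inclusion (2.10) is classical: it underlies the proximal interpretation of the multiplier update [12] (see also [6, (2.2)]), and estimates like (2.11) are familiar from local Aug-L theory, e.g., [3].

In Theorem 2.2, the induction over successful iterations again comes from [9]. That paper, however, imports solvability of the subproblems, the one-step estimate and the final rate from [2] and [4]. The existence proofs in [2] and [6] establish a perturbed second-order inequality near $\bar z$, solve an auxiliary system, estimate its solution, and then show that this solution also solves the full subproblem. The recent analysis [14, Proposition 2.1] takes existence under the SOSC from [2].

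That route gives more than Lemma 2.1, namely a bound on the step. But Theorem 2.2 assumes this bound, and once it is set aside, one can minimize the full subproblem over a ball. Lemma 2.1 involves no auxiliary system, no active sets and no error bound. Its device is the classical one for showing that penalty functions have local minimizers near a strict local solution (see, e.g., [1, Chapter 2]), with (1.2) viewed as a perturbed penalization of (2.5).

Finally, the algorithm tests the residual, so the standard Taylor estimate (2.15) (cf. [14, Lemma 4.2]) gives acceptance of the step at once. Since convergence of the sequence is a hypothesis, all that remains of the framework of [4] is the summation of a geometric series.

# 4 Concluding remarks

Both convergence theorems of [9] have been proved under their original assumptions, using only calculus and facts (F1)–(F3). The Aug-L update and the sSQP step each satisfy an exact complementarity relation for a perturbed constraint value, and (1.4) turns the size of the perturbation into a bound on the residual. For Aug-L iterations, this shows that primal-dual accumulation points solve the KKT system. For sSQP iterations, together with the two lemmas, it gives the superlinear rate under the hypotheses of Theorem 2.2.
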